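# Matching Bounds for Open Consensus with Replacements Over Graphons Under Worst-Case Labelings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear consensus among $n$ agents that are replaced at random, over graphs resampled from a graphon at each replacement. Vizuete and Hendrickx bounded the expected disagreement through the algebraic connectivity. Their bound holds however the agents are assigned to the nodes before each sampling, even according to their values. We determine the best bound with this property. First, we prove upper and lower bounds that match up to an absolute constant, for every graphon, every $n\ge2$, every replacement interval, and every centered continuous arrival distribution with finite variance. They depend on effective resistances between sets of nodes. Then, for piecewise Lipschitz graphons with a nonvanishing spectral gap, we find the exact asymptotic constant. Finally, we give examples where the spectral bound is off by a power of $n$, and we show that heavy-tailed arrivals can bring the worst case arbitrarily close to its exponent.

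## I. Introduction

In an open multi-agent system, agents join and leave while the dynamics run, so consensus is never reached. Performance is usually measured by the expected disagreement, whose evolution is known exactly for all-to-all gossip [2], [3]. Vizuete and Hendrickx [1] introduced topologies sampled from a graphon into this setting. Under replacements, they bounded the disagreement in terms of the second Laplacian eigenvalue, and they related this eigenvalue to the expected graph.

Their argument does not use which agent occupies which node. It therefore also covers systems where the position of an agent depends on its value, as when agents with similar opinions form communities, or when extreme agents are pushed to the periphery. The best bound that any argument with this invariance can give is the largest disagreement over all rules for assigning agents to nodes.

To our knowledge, this quantity has not been determined. The lower bounds of [4] concern a different criterion, the error in estimating the average. Averaging with randomly placed new load is analyzed in [5]. The effect of permutations on a single random walk is studied for paths in [6] and, using majorization, for regular trees in [7].

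In this work, we determine the worst-case disagreement up to an absolute constant (Theorem 1). The upper bound builds on the curve of Lovász and Simonovits [8]. We add a supermartingale that replaces conductance by effective resistance and tolerates adaptive permutations. Measuring connectivity separately at each set size is an idea familiar from the spectral profile [9] and from Maz'ya's capacity inequalities [10]. The lower bound is an explicit online rule that stores newcomers in poorly connected sets of many sizes at once. We then compare the result with the bound of [1] on three classes of graphons.

We treat replacements only. Our upper bounds hold in particular when agents keep their nodes, but our lower bounds use the freedom to reassign them.

## II. Problem formulation

### A. Model and descriptor

Let $n\ge2$ and let $W:[0,1]^2\to[0,1]$ be a graphon, that is, a symmetric measurable function. A sampled graph contains each edge $\{i,j\}$, $i\ne j$, independently with probability $W(i/n,j/n)$. Its Laplacian is $L=D-A$, its degrees are $d_i$, and its second smallest Laplacian eigenvalue is $\lambda_2=n\mu_2$. For $\bar L=\mathbb EL$, the same quantities are denoted by $\bar d_i$ and $\bar\lambda_2=n\bar\mu_2$.

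Replacements are separated by a time $\gamma/n$, with $\gamma>0$. In between, the dynamics $\dot x=-Lx$ multiply the state by $P=e^{-\gamma L/n}$. This matrix is symmetric and stochastic, with $0\preceq P\preceq I$. The state just after the $k$-th replacement satisfies

$$x_{k+1}=B_kx_k+\xi_{k+1}e_{J_k},\qquad B_k=(I-e_{J_k}e_{J_k}^T)P_k\Pi_k. \tag{1}$$

Here $P_k$ comes from a new sampled graph and $J_k$ is a uniformly chosen node. The value $\xi_{k+1}$ is a copy of a variable $\xi$ with a continuous distribution, zero mean and finite variance $\sigma^2$. The entries of $x_0$ are independent copies of $\xi$.

**Definition 1 (Labeling rule).** A labeling rule chooses each permutation matrix $\Pi_k$, possibly at random, from the history up to $x_k$. The variables $P_k,J_k,\xi_{k+1}$ are then drawn independently of each other, of $\Pi_k$, and of that history.

The descriptor is the disagreement $V(x)=\frac1n\|x-\bar x\mathbf 1\|^2$, where $\bar x$ is the mean of the entries of $x$. We study

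$$V^\star=\sup_{\text{rules}}\ \limsup_{k\to\infty}\mathbb E V(x_k).$$

We write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. The next proposition repeats the computations of [1], [3] to check that they hold for every rule.

**Proposition 1.** Every rule satisfies $\mathbb E\bar x_k=0$, $\mathbb E\|x_k\|^2\le n\sigma^2$ and $\mathbb E\bar x_k^2\le\sigma^2/n$. Moreover,

$$\frac{\sigma^2}{2n}\le V^\star\le V_{\rm gap}:=\frac{\sigma^2(n^2-1)}{n\left(n^2-(n^2-n-1)\mathbb E[e^{-2\gamma\mu_2}]\right)}. \tag{2}$$

*Proof.* The matrix $P_k\Pi_k$ preserves the mean, does not increase the norm, and multiplies $V$ by at most $e^{-2\gamma\mu_2}$. A replacement maps a given $x$ to a vector $x^+$ with $\mathbb E\bar x^+=(1-\frac1n)\bar x$ and

$$\mathbb E\|x^+\|^2=(1-\tfrac1n)\|x\|^2+\sigma^2,\qquad \mathbb E(\bar x^+)^2=(1-\tfrac2n)\bar x^2+\tfrac{\|x\|^2}{n^3}+\tfrac{\sigma^2}{n^2}.$$

The moment bounds follow by induction. These identities also give

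$$\mathbb EV(x^+)=\tfrac{n^2-n-1}{n^2}V(x)+\tfrac{n-1}{n^2}(\sigma^2+\bar x^2),$$

which yields both sides of (2). ∎

The quantity $V_{\rm gap}$ is the bound of [1, Theorem 1]. Concavity of $\lambda_2$ on Laplacians gives $1-\mathbb Ee^{-2\gamma\mu_2}\le2\gamma\bar\lambda_2/n$, and hence

$$V_{\rm gap}\ge\frac{\sigma^2}{2(1+2\gamma\bar\lambda_2)}. \tag{3}$$

### B. Resistance profile

Let $\bar P=\mathbb EP$ and $M=(1-\frac1n)\bar P$. We define the energy

$$Q(f)=f^T(I-M)f=\sum_{i<j}M_{ij}(f_i-f_j)^2+\frac1n\|f\|^2. \tag{4}$$

Since the spectrum of $L$ lies in $[0,n]$, this energy can be estimated on the expected graph:

$$\tfrac{1-e^{-\gamma}}2f^T\bar Lf+\|f\|^2\le nQ(f)\le\gamma f^T\bar Lf+\|f\|^2. \tag{5}$$

**Definition 2 (Resistance profile).** Let $\mathcal D=\{1,2,4,\dots\}\cap[1,n/2]$. For $s\in\mathcal D$, a vector $f\in[0,1]^n$ is *$s$-admissible* if at least $s$ of its entries equal $1$ and at most $\min(4s,3n/4)$ are nonzero. We set

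$$r_s=1/\min\{Q(f): f\text{ is $s$-admissible}\}.$$

Thus $r_s$ is the largest effective resistance from $s$ nodes to the ground in the network (4), when all nodes outside a slightly larger set are grounded. From $\|f\|^2/n\le Q(f)\le\|f\|^2$ we get $1\le sr_s\le n$.

Let $q$ be the nonincreasing quantile function of $|\xi|$ on $(0,1)$, extended by zero on $[1,\infty)$. The arrival distribution enters through

$$\alpha(r)=r\int_0^{1/r}q(u)\,du,\qquad \beta(r)=r\int_0^{1/r}q(u)^2\,du .$$

The two integrals are the suprema of $\mathbb E[|\xi|1_E]$ and $\mathbb E[\xi^21_E]$ over events $E$ of probability at most $1/r$.

## III. Replacements under worst-case labelings

In this section, $c$ and $C$ denote positive absolute constants that may change between lines.

**Theorem 1.** For the system (1), with any $W$, $n$, $\gamma$ and $\xi$ as in Section II,

$$c\,\frac{\Phi}{n}\le V^\star\le C\,\frac{\Phi}{n},\qquad\text{where}\quad\Phi=\sum_{s\in\mathcal D}\varphi_s,\quad\varphi_s=s\,\alpha(r_s)^2+\beta(r_s).$$

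Informally, some set of $s$ nodes retains its values for about $sr_s$ events, so a rule can fill it with the largest $s$ of the last $sr_s$ arrivals. The term with $\alpha$ accounts for their mean, and the term with $\beta$ for rare large values. Since $r_1\ge1$, we always have $\Phi\ge\sigma^2$.

### A. Upper bound

For real $j\ge0$ and a vector $x$ of any dimension, let $\mathcal K_j$ be the set of vectors with entries in $[0,1]$ and sum at most $j$. Define

$$Z_j(x)=\max_{f\in\mathcal K_j}\langle f,x\rangle,\qquad S_j(x)=Z_j(x)+Z_j(-x).$$

For integer $j$, $Z_j(x)$ is the sum of the $j$ largest entries of the positive part $x_+$. It is subadditive in $x$. As a function of $j$, it is concave, nondecreasing, and linear on $[0,1]$.

If $B$ is nonnegative with row and column sums at most one, then $B^T\mathcal K_j\subseteq\mathcal K_j$, so $Z_j(Bx)\le Z_j(x)$. The following lemma quantifies this decrease.

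**Lemma 1.** Let $\kappa=1/16$ and $0<j\le n/2$. Let $s=s(j)$ be the largest power of two not exceeding $\max(1,3j/4)$, and let $T=\lceil18jr_s\rceil$. For every rule and every $k$,

$$\|S_j(B_{k+T-1}\cdots B_kx_k)\|_{L^2}\le\tfrac12\|S_{(1-\kappa)j}(x_k)\|_{L^2}+\tfrac12\|S_{(1+\kappa)j}(x_k)\|_{L^2}.$$

*Proof.* Let $\Delta=1/(288r_s)$. For $v\ge(1-\kappa)j$, define

$$G_v(x)=\max\{\langle f,x\rangle:f\in\mathcal K_j,\ \|f\|^2\le v\},\qquad\Gamma_v(x)=G_v(x)+G_v(-x).$$

We show that each step of the dynamics pays for increasing $v$ by $\Delta$.

Fix $x$ and a permutation $\Pi$, let $B=(I-e_Je_J^T)P\Pi$, and let $f$ attain $G_v(x)$. The quadratic constraint is strict at the origin, so it has a Lagrange multiplier $\delta\ge0$, with $\delta(\|f\|^2-v)=0$ and

$$\langle g'-f,x\rangle\le\delta\langle g'-f,f\rangle\quad\text{for all }g'\in\mathcal K_j.$$

Take $g'=B^Tg$, where $g$ attains $G_{v+\Delta}(Bx)$. Using $2\langle g,Bf\rangle\le\|g\|^2+\|Bf\|^2$, we obtain

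$$G_{v+\Delta}(Bx)\le G_v(x)+\tfrac\delta2\left(\Delta-(\|f\|^2-\|Bf\|^2)\right). \tag{6}$$

Suppose $\delta>0$, so that $\|f\|^2\ge15j/16$. Since $f_i^2\le\frac34f_i+\frac141_{\{f_i\ge3/4\}}$, at least $\lceil3j/4\rceil\ge s$ entries of $f$ are at least $3/4$. At most $3j/2\le\min(4s,3n/4)$ entries exceed $2/3$. Hence the vector $\min(1,(12\,\Pi f-8)_+)$, defined entrywise, is $s$-admissible. By (4), its energy is at most $144\,Q(\Pi f)$. As $P^2\preceq P$, it follows that

$$\mathbb E\left[\|f\|^2-\|Bf\|^2\right]\ge Q(\Pi f)\ge\frac1{144r_s}=2\Delta .$$

Let $\delta'$ be the multiplier for $-x$, and set $u=\Delta(\delta+\delta')/2$. Since $\|Bf\|\le\|f\|$, inequality (6) for $x$ and $-x$ gives

$$0\le\Gamma_{v+\Delta}(Bx)\le\Gamma_v(x)+u,\qquad\mathbb E\,\Gamma_{v+\Delta}(Bx)\le\Gamma_v(x)-u.$$

Therefore

$$\mathbb E\,\Gamma_{v+\Delta}(Bx)^2\le(\Gamma_v(x)+u)(\Gamma_v(x)-u)\le\Gamma_v(x)^2 .$$

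We apply this inequality $T$ times, each time conditionally on the past and on the chosen permutation. We have $T\Delta\ge\kappa j$, and $\Gamma_v=S_j$ for $v\ge j$. The left-hand side in the lemma is thus at most $\|\Gamma_{(1-\kappa)j}(x_k)\|_{L^2}$.

Finally, let $f\in\mathcal K_j$ satisfy $\|f\|^2\le(1-\kappa)j$. It is the average of $(2f-1)_+$ and $\min(2f,1)$. Since $(2f_i-1)_+\le f_i^2$, the first vector has sum $\ell\le(1-\kappa)j$. The second has sum at most $2j-\ell$. By concavity,

$$2\langle f,x\rangle\le Z_\ell(x)+Z_{2j-\ell}(x)\le Z_{(1-\kappa)j}(x)+Z_{(1+\kappa)j}(x).$$

Applying this to $x_k$ and $-x_k$ completes the proof. ∎

*Proof of the upper bound in Theorem 1.* Fix a rule and take $j,s,T$ as in Lemma 1. Then $j\le8s/3$ and $T\le49sr_s$. By (1),

$$x_{k+T}=B_{k+T-1}\cdots B_kx_k+B'\boldsymbol\xi,\qquad\boldsymbol\xi=(\xi_{k+1},\dots,\xi_{k+T})^T,$$

where $B'$ is nonnegative with column sums at most one. Its row sums are also at most one, because the map $y\mapsto B_ky+e_{J_k}$ preserves $[0,1]^n$. Since either $j\ge s$ or $s=1$, every realization satisfies

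$$S_j(B'\boldsymbol\xi)\le2Z_j(|\boldsymbol\xi|)\le\frac{2j}sZ_s(|\boldsymbol\xi|).$$

Let $\theta=q(1/r_s)\le\alpha(r_s)$. Then $Z_s(|\boldsymbol\xi|)\le s\theta+\sum_{t=1}^T(|\xi_{k+t}|-\theta)_+$. The summands are independent, with mean at most $\alpha(r_s)/r_s$ and second moment at most $\beta(r_s)/r_s$. Hence

$$\|Z_s(|\boldsymbol\xi|)\|_{L^2}\le50s\,\alpha(r_s)+7\sqrt{s\beta(r_s)}\le C\sqrt{s\varphi_s}.$$

Define $b(j)=j^{-1/2}\limsup_k\|S_j(x_k)\|_{L^2}$. By Lemma 1, for $0<j\le n/2$,

$$b(j)\le p_-b((1-\kappa)j)+p_+b((1+\kappa)j)+\psi(j), \tag{7}$$

where $p_\pm=\frac12\sqrt{1\pm\kappa}$ and $\psi(j)^2=Cj\varphi_{s(j)}/s(j)$. Note that $p_-+p_+<1$. Also, $j\le8s(j)/3$ implies

$$\sup_{j\le n/2}\psi(j)^2\le C\Phi,\qquad\int_0^{n/2}\psi(j)^2\frac{dj}j\le C\Phi .$$

We next bound $b$ beyond $n/2$. Let $j=\omega^2n/2$ with $\omega\ge1$. Changing the sign of $x$ if necessary, assume that it has at most $n/2$ negative entries. Then $Z_j(-x)=Z_{n/2}(-x)$ and

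$$Z_j(x)\le\min\{\omega^2Z_{n/2}(x),\ Z_{n/2}(-x)+n|\bar x|\}.$$

We average these two bounds with weights $1/\omega$ and $1-1/\omega$. Since $2-1/\omega\le\omega$, this gives $S_j(x)\le\omega S_{n/2}(x)+n|\bar x|$. By Proposition 1,

$$b(j)\le b(n/2)+\sqrt2\,\sigma\qquad\text{for }j\ge n/2. \tag{8}$$

Because $S_j(x)\le2\min(j,\sqrt j)\|x\|$, the function $b$ is bounded and has a finite norm $\|b\|_*$ in $L^2((0,n/2),dj/j)$. Taking suprema in (7) and using (8) gives $\sup b\le C\sqrt\Phi$.

Now take the norm $\|\cdot\|_*$ in (7). The measure $dj/j$ is invariant under dilations, and the interval $(n/2,(1+\kappa)n/2)$ has bounded measure. Therefore

$$\|b\|_*\le(p_-+p_+)\|b\|_*+C\sqrt\Phi,$$

so $\|b\|_*^2\le C\Phi$.

The ratio $Z_j(x)/j$ is nonincreasing in $j$ and is at least the $\lceil j\rceil$-th largest entry of $x_+$. Consequently,

$$nV(x)\le\|x\|^2\le2\int_0^{n/2}S_j(x)^2\,\frac{dj}{j^2}.$$

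Since $\mathbb ES_j(x_k)^2/j^2\le4n\sigma^2$, the reverse Fatou lemma yields $\limsup_kn\mathbb EV(x_k)\le2\|b\|_*^2\le C\Phi$. ∎

### B. Lower bound

Define $\varphi_s^\pm$ like $\varphi_s$, with $|\xi|$ replaced by $(\pm\xi)_+$. Then $\varphi_s\le2(\varphi_s^++\varphi_s^-)$. Changing $\xi$ to $-\xi$ does not change $V^\star$, so it suffices to prove that $\sum_s\varphi_s^+\le CnV^\star$.

We construct one rule for each subset $\mathcal S\subseteq\mathcal D$. It works in cycles of $n$ replacements. Within a cycle, we index the events by $t=1,\dots,n$ and write $\xi_t$ for the arrivals. Let $\zeta_t=(\xi_t)_+$ and $U_t=1-F(\xi_t)$, where $F$ is the distribution function of $\xi$. The $U_t$ are independent and uniform on $[0,1]$.

**Target nodes.** Let $f_s$ be a minimizer in Definition 2, and let $\tau_s=\lceil sr_s/128\rceil\le sr_s\le n$. For $t>n-\tau_s$, set

$$H_{s,t}=\{i:(M^{n-t}f_s)_i\ge7/8\}.$$

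Since $0\preceq M\preceq I$, we have $\|f_s-M^{n-t}f_s\|^2\le(n-t)Q(f_s)\le s/128$. At most $s/2$ of the unit entries of $f_s$ can therefore fall below $7/8$, so $|H_{s,t}|\ge s/2$.

**Selection of newcomers.** Event $t$ is *eligible* for $s$ if $t>n-\tau_s$ and $U_t\le1/r_s$. It is assigned to the smallest $s\in\mathcal S$ for which it is eligible, if there is one. Let $\mathcal T_s$ be the set of events assigned to $s$, and define

$$N_s=|\mathcal T_s|,\qquad X_s=\sum_{t\in\mathcal T_s}\zeta_t,\qquad\Sigma=\sum_{s\in\mathcal S}\frac{\mathbb EX_s^2}s .$$

Whether $t\in\mathcal T_s$ depends only on $t$ and $\xi_t$, and $\mathbb EN_s\le\tau_s/r_s\le s$.

**The rule.** Each cycle starts with a uniformly random permutation. Starting from $z_0=0$ and $m_0=0$, the rule computes

$$z_t=Mz_{t-1}+g_te_{i_t},\qquad m_t=(1-\tfrac1n)m_{t-1}+\tfrac{\xi_t}n,\qquad y_t=z_t+(m_t-\bar z_t)\mathbf 1 .$$

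If $t$ is unassigned, then $g_t=0$. If $t\in\mathcal T_s$, then $i_t$ minimizes $(Mz_{t-1})_i$ over $i\in H_{s,t}$, and

$$g_t=\left(\xi_t-(\bar Py_{t-1})_{i_t}\right)_+ .$$

When $g_t>0$, the newcomer exchanges nodes with the agent at $i_t$. Otherwise nobody moves. The last exchange of a cycle is composed with the first permutation of the next one. Notice that $z_t\ge0$ and $\mathbb Em_t^2\le\sigma^2/n$.

**Lemma 2.** With $\Lambda_s=\langle f_s,z_n\rangle$, we have

$$nV^\star\ge\mathbb E\|z_n-\bar z_n\mathbf 1\|^2, \tag{9}$$

$$c\sum_{s\in\mathcal S}\varphi_s^+\le\Sigma\le C\sum_{s\in\mathcal S}\frac{\mathbb E\Lambda_s^2}s+C\sigma^2 . \tag{10}$$

*Proof.* We claim that $y_t$ is the conditional mean of the state after event $t$ and its exchange, given $\xi_1,\dots,\xi_n$. For $t=0$, this follows from the random permutation and $\mathbb E\bar x_k=0$.

If $x'$ is the state just before event $t$ and $J$ is the replaced node, then the new state is

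$$x'+(\xi_t-x'_J)e_J+1_{\{g_t>0\}}(\xi_t-x'_{i_t})(e_{i_t}-e_J).$$

The decisions depend only on the arrivals, which are independent of the graphs and the replaced nodes. By induction, the conditional mean of the new state is

$$My_{t-1}+\tfrac{\xi_t}n\mathbf 1+g_t\left(e_{i_t}-\tfrac1n\mathbf 1\right).$$

This vector has mean $m_t$ and differs from $z_t$ by a multiple of $\mathbf 1$, so it equals $y_t$. Jensen's inequality at the end of each cycle gives (9).

For the first inequality of (10), let $Y_s$ be the sum of $\zeta_t$ over all events eligible for $s$. Its second moment is at least its squared mean, and at least the sum of the second moments of its terms. As $\tau_s\ge sr_s/128$, this gives $\mathbb EY_s^2\ge cs\varphi_s^+$. Every event eligible for $s$ is assigned to some $s'\le s$, so

$$\frac{Y_s}{\sqrt s}\le\sum_{s'\in\mathcal S,\ s'\le s}\sqrt{\frac{s'}s}\,\frac{X_{s'}}{\sqrt{s'}} .$$

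The kernel is geometric, and Young's convolution inequality gives $\sum_sY_s^2/s\le12\sum_sX_s^2/s$, as required.

For the second inequality, note that $0\le(\bar Pz)_i\le(Mz)_i+\bar z$ whenever $z\ge0$. Thus, for $t\in\mathcal T_s$,

$$\zeta_t-|m_{t-1}|-(Mz_{t-1})_{i_t}\le g_t\le\zeta_t+|m_{t-1}|+\bar z_{t-1}. \tag{11}$$

We have $z_n=\sum_tg_tM^{n-t}e_{i_t}$, and $z_n\ge M^{n-t}Mz_{t-1}$ entrywise. The symmetry of $M$ and the choice of $i_t$ then give

$$\Lambda_s\ge\frac78\sum_{t\in\mathcal T_s}g_t,\qquad\Lambda_s\ge\frac{7s}{16}(Mz_{t-1})_{i_t}\quad\text{for }t\in\mathcal T_s. \tag{12}$$

Summing the first inequality of (11) over $\mathcal T_s$, we obtain

$$\frac{X_s}{1+2N_s/s}\le\frac87\Lambda_s+\frac{\sum_{t\in\mathcal T_s}|m_{t-1}|}{1+2N_s/s}. \tag{13}$$

By Cauchy–Schwarz, the square of the last term is at most $s\sum_{t\in\mathcal T_s}m_{t-1}^2$. Its expectation is at most $s^2\sigma^2/n$, because $m_{t-1}$ is independent of $\xi_t$.

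On the left of (13), expand $X_s^2$ as a sum over pairs $(t,t')$. Given $\xi_t$ and $\xi_{t'}$, the mean of $N_s$ is at most $s+2$. By Jensen's inequality, the conditional mean of $(1+2N_s/s)^{-2}$ is therefore at least $1/49$. Hence

$$\frac{\mathbb EX_s^2}{49}\le C\,\mathbb E\Lambda_s^2+\frac{2s^2\sigma^2}n .$$

Dividing by $s$ and using $\sum_{s\in\mathcal D}s\le n$ proves (10). ∎

*Proof of the lower bound in Theorem 1.* Recall from (2) that $\sigma^2\le2nV^\star$.

First, take a single scale $\mathcal S=\{s\}$. By (12), $n\bar z_n\le\sum_tg_t\le\frac87\Lambda_s$. The entries of $f_s$ sum to at most $3n/4$, so

$$\Lambda_s/7\le\langle f_s,z_n-\bar z_n\mathbf 1\rangle\le2\sqrt s\,\|z_n-\bar z_n\mathbf 1\|.$$

Lemma 2 now gives

$$\varphi_s^+\le CnV^\star\qquad\text{for every }s\in\mathcal D. \tag{14}$$

Next, take $\mathcal S=\{s\in\mathcal D:s\le\epsilon_0n\}$, with $\epsilon_0$ chosen below. We have $\Lambda_s\le Z_{4s}(z_n)\le4Z_s(z_n)$. The monotonicity of $Z_j/j$ and Hardy's inequality yield

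$$\sum_{s\in\mathcal S}\frac{\Lambda_s^2}s\le32\sum_{j=1}^n\left(\frac{Z_j(z_n)}j\right)^2\le128\|z_n\|^2=128\left(\|z_n-\bar z_n\mathbf 1\|^2+n\bar z_n^2\right).$$

Since $n\bar z_t=(n-1)\bar z_{t-1}+g_t$, the second inequality of (11) gives $n\bar z_n\le\sum_sX_s+\sum_t|m_{t-1}|$. By Cauchy–Schwarz and $\sum_{s\in\mathcal S}s\le2\epsilon_0n$,

$$\mathbb E[n\bar z_n^2]\le4\epsilon_0\Sigma+2\sigma^2 .$$

Lemma 2 then gives $\Sigma\le C_0(nV^\star+\epsilon_0\Sigma)$, with an absolute constant $C_0$ that does not depend on $\epsilon_0$. Choosing $\epsilon_0=1/(2C_0)$, we get $\sum_{s\le\epsilon_0n}\varphi_s^+\le CnV^\star$. Only a bounded number of scales remain, and each is covered by (14). ∎

When $|\xi|\le\xi_{\max}$, Theorem 1 takes a simpler form. In this case $\min(1,r)\mathbb E|\xi|\le\alpha(r)\le\min(1,r)\xi_{\max}$ and $\beta(r)\le\min(1,r)\xi_{\max}^2$. Using $sr_s\ge1$, we obtain

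$$c\,(\mathbb E|\xi|)^2\sum_{s\in\mathcal D}\frac sn\min(1,r_s)^2\le V^\star\le C\,\xi_{\max}^2\sum_{s\in\mathcal D}\frac sn\min(1,r_s)^2 .$$

The proof of Theorem 1 uses only that the $P_k$ are independent copies of a symmetric, stochastic, positive semidefinite matrix. With the corresponding $\bar P$, the theorem therefore also holds for a fixed weighted graph, for pairwise gossip, and for independent identically distributed intervals between replacements.

## IV. Impact of the graphon structure

From now on, $\gamma$ and the distribution of $\xi$ are fixed. Constants, including those implied by $\asymp$, may depend on them.

### A. Graphons with a spectral gap

We call $W$ *piecewise Lipschitz* if $[0,1]$ has a finite partition into intervals of positive length such that $W$ is Lipschitz on each product of two intervals. Let $d(u)=\int_0^1W(u,v)\,dv$ and $\eta=\inf_ud(u)$.

We use the following result [11, Lemma I]. If $\max_i\bar d_i>\frac49\log(2n/\nu)$, then $|\mu_2-\bar\mu_2|\le3\sqrt{\log(2n/\nu)/n}$ with probability at least $1-2\nu$.

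**Theorem 2.** If $W$ is piecewise Lipschitz and $\liminf_n\bar\mu_2>0$, then

$$\lim_{n\to\infty}nV^\star=\frac{\sigma^2}{1-e^{-2\gamma\eta}},\qquad\frac{V_{\rm gap}}{V^\star}=\frac{1-e^{-2\gamma\eta}}{1-e^{-2\gamma\bar\mu_2}}+o(1).$$

*Proof.* We have $\bar d_i/n=d(i/n)+O(1/n)$ uniformly in $i$. For each fixed $K$, the $K$ smallest values of $\bar d_i/n$ thus tend to $\eta$. Since $\bar\lambda_2\le\frac n{n-1}\min_i\bar d_i$, we have $\eta>0$.

The result quoted above gives $\mathbb Ee^{-2\gamma\mu_2}=e^{-2\gamma\bar\mu_2}+o(1)$, so the second claim follows from the first. With Proposition 1, it also gives $\limsup_k\mathbb E\|x_k\|^2=O(1)$, uniformly over rules.

Let $h=\gamma/n$. By variation of constants,

$$P=e^{-hD}+R,\qquad R=\int_0^he^{-(h-t)D}Ae^{-tL}\,dt,\qquad0\le R_{ij}\le h .$$

For the upper bound, split $x_k=v_k+w_k$, where $v_0=0$ and

$$\begin{aligned}v_{k+1}&=(I-e_{J_k}e_{J_k}^T)e^{-hD_k}\Pi_kv_k+\xi_{k+1}e_{J_k},\\ w_{k+1}&=(I-e_{J_k}e_{J_k}^T)(P_k\Pi_kw_k+R_k\Pi_kv_k).\end{aligned}$$

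Let $\rho=\max_i\mathbb Ee^{-2hd_i}$. It tends to $e^{-2\gamma\eta}$, because $\operatorname{Var}(d_i/n)\le1/n$. From $\mathbb E\|v_{k+1}\|^2\le\rho\,\mathbb E\|v_k\|^2+\sigma^2$ we get $\mathbb E\|v_k\|^2\le\sigma^2/(1-\rho)$.

Let $\ell_k=\sum_i|(v_k)_i|$. The conditional Minkowski inequality gives $\|\ell_{k+1}\|_{L^2}\le\sqrt\rho\,\|\ell_k\|_{L^2}+\sigma$. Hence

$$\|R_k\Pi_kv_k\|_{L^2}\le h\sqrt n\,\|\ell_k\|_{L^2}=O(n^{-1/2}).$$

For large $k$ we have $\|w_k\|_{L^2}\le\|x_k\|_{L^2}+\|v_k\|_{L^2}=O(1)$. The uniformly chosen entry deleted in the update of $w_k$ therefore has $L^2$ norm $O(n^{-1/2})$, and

$$\|w_{k+1}-\bar w_{k+1}\mathbf 1\|_{L^2}\le(\mathbb Ee^{-2\gamma\mu_2})^{1/2}\|w_k-\bar w_k\mathbf 1\|_{L^2}+O(n^{-1/2}).$$

The contraction factor is bounded away from one. It follows that $\sqrt{nV^\star}\le\sigma/\sqrt{1-\rho}+O(n^{-1/2})$.

For the lower bound, order the agents by age, and give younger agents nodes of smaller expected degree. This rule ignores the values. Thus $x_k$ is a linear combination of the initial values and the arrivals, with coefficient vectors independent of them.

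Let $p_m$ be the coefficient vector of $\xi_{k-m}$. It is nonnegative with sum at most one, so for every fixed $K\le k$,

$$n\mathbb EV(x_k)\ge\sigma^2\sum_{m=0}^{K-1}\left(\mathbb E\|p_m\|^2-\tfrac1n\right).$$

The agent that brought $\xi_{k-m}$ is still present with probability $(1-1/n)^m$. In that case it has always occupied one of the $K$ nodes of smallest expected degree. Using $P_{ii}\ge e^{-hd_i}$ and Jensen's inequality, conditionally on the replaced nodes, we get $\mathbb E\|p_m\|^2\ge e^{-2\gamma\eta m}-o(1)$, uniformly in $k$. Letting $n\to\infty$ and then $K\to\infty$ concludes the proof. ∎

On this class of graphons, the bound of [1] is asymptotically optimal for $V^\star$ exactly when $\bar\mu_2\to\eta$. For stochastic block model (SBM) graphons, $\bar\mu_2$ is the smaller of the minimum degree and an eigenvalue of a reduced matrix [1, Proposition 3]. Under the assumptions of Theorem 2, only the first of these affects the leading term of $V^\star$.

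### B. SBM graphons with weak coupling

When the gap vanishes with $n$, the loss in (2) can be polynomial.

**Proposition 2.** Let $n$ be even. Let $W=1$ on $[0,\frac12]^2\cup(\frac12,1]^2$ and $W=\epsilon$ elsewhere. Uniformly in $n$ and $\epsilon\in[0,1]$,

$$V^\star\asymp\frac1n+\frac1{(1+n\epsilon)^2},\qquad V_{\rm gap}\ge\frac c{1+n\epsilon}.$$

*Proof.* We use (5), together with $\min(1,r)\mathbb E|\xi|\le\alpha(r)\le r\sigma$ and $\beta(r)\le r\sigma^2$.

If $s\le n/16$, an admissible vector has at least $n/4$ zeros in each block. Then $f^T\bar Lf\ge sn/4$, so $r_s\le C/s$ and $\varphi_s\le C/s$.

There are a bounded number of scales $s>n/16$. For these, $f^T\bar Lf\ge\epsilon sn/4$ gives $r_s\le C/(1+n\epsilon)$. At the largest scale, the indicator of a block is admissible and gives $r_s\ge c/(1+n\epsilon)$.

Since also $\Phi\ge\sigma^2$, we obtain $\Phi\asymp1+n/(1+n\epsilon)^2$. The bound on $V_{\rm gap}$ follows from (3) and $\bar\lambda_2\le n\epsilon$. ∎

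This bottleneck thus enters the worst case through the square of the gap. For $\epsilon=n^{-1/2}$, the spectral bound is too large by a factor of order at least $\sqrt n$.

### C. Graphons with vanishing degrees

**Theorem 3.** Let $W(u,v)=(uv)^a$ with $0<a\le1$. The following hold as $n\to\infty$, with constants that may also depend on $a$.

1. $V_{\rm gap}\asymp n^{-(1-a)}$.
2. If $\mathbb E|\xi|^p<\infty$ for some $p>2+2a$, then $V^\star\asymp n^{-1/(1+a)}$.
3. Suppose that $\Pr[|\xi|>u]\asymp u^{-p}$ for $u\ge1$. Then $V^\star\asymp n^{-(1-2a/p)}$ if $2<p<2+2a$, and $V^\star\asymp n^{-1/(1+a)}\log n$ if $p=2+2a$.

*Proof.* Let $w_i=(i/n)^a$. The identity

$$x^T\bar Lx=\Big(\sum_iw_i\Big)\min_{t\in\mathbb R}\sum_iw_i(x_i-t)^2$$

gives $\bar\lambda_2\ge n^{1-a}/2$, while $\bar\lambda_2\le2\bar d_1\le2n^{1-a}$. The lower bound in item 1 follows from (3).

For $a=1$, the upper bound is $V_{\rm gap}\le\sigma^2$. For $a<1$, we view $L$ on $\mathbf 1^\perp$ as a sum of independent positive semidefinite matrices of norm at most two. The matrix Chernoff inequality [12, Theorem 1.1] gives

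$$\Pr[\lambda_2\le\bar\lambda_2/2]\le ne^{-\bar\lambda_2/16}\to0.$$

Hence $1-\mathbb Ee^{-2\gamma\mu_2}\ge cn^{-a}$, which proves item 1.

An $s$-admissible vector has at least $s$ ones and at least $n/4$ zeros. The total weights $w_i$ of these two sets are at least $cs^{1+a}n^{-a}$ and $cn$, respectively. By (5), $Q(f)\ge cs^{1+a}n^{-a}$. The indicator of $\{1,\dots,s\}$ attains this order. Therefore

$$r_s\asymp(s_*/s)^{1+a},\qquad s_*=n^{a/(1+a)}.$$

Under the tail assumption of item 3, $\alpha(r)\asymp\min(r,r^{1/p})$ and $\beta(r)\asymp\min(r,r^{2/p})$. Since $sr_s\ge1$, we have $\beta(r_s)\le Cs\,\alpha(r_s)^2$. Thus, with sums over $\mathcal D$,

$$\Phi\asymp\sum_{s\le s_*}s\,(s_*/s)^{(2+2a)/p}+\sum_{s>s_*}s\,(s_*/s)^{2+2a}. \tag{15}$$

The second sum has order $s_*$. The first has order $n^{2a/p}$ if $p<2+2a$, and order $s_*\log n$ if $p=2+2a$. This proves item 3.

Under the assumption of item 2, $q(u)\le Cu^{-1/p}$. The right-hand side of (15) then still bounds $\Phi$ up to a constant, and it has order $s_*$. Conversely, a scale $s\asymp s_*$ gives $\varphi_s\ge cs_*$. ∎

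For $W(u,v)=uv$ and Gaussian arrivals, $V_{\rm gap}$ does not tend to zero, whereas $V^\star\asymp n^{-1/2}$. On the other hand, the exponent in item 3 tends to $1-a$ as $p\to2$. On these graphons, a bound that holds for all rules and uses only the variance of the arrivals therefore cannot improve the exponent of [1].

For bounded arrivals, the order in item 2 is already reached, even on time average, by ranking the agents according to their values.

**Proposition 3 (Sorting).** Let $W$ be any graphon and let $|\xi|\le\xi_{\max}$. Suppose that each $\Pi_k$ sorts the values in decreasing order. Let $f$ be the indicator of $\{1,\dots,s\}$, with $s\le n/2$. If $Q(f)\le\mathbb E|\xi|/(16\xi_{\max})$, then

$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\mathbb EV(x_k)\ge\frac{s\,(\mathbb E|\xi|)^2}{64n}-\frac{\sigma^2}n .$$

*Proof.* Let $Y_k=\langle f,\Pi_kx_k\rangle$. All values remain in $[-\xi_{\max},\xi_{\max}]$, so

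$$\mathbb E[\langle f,x_{k+1}\rangle\mid x_k]=f^TM\Pi_kx_k\ge Y_k-2\xi_{\max}Q(f).$$

If $J_k>s$, the newcomer can be exchanged with the smallest of the first $s$ entries, which is at most $\|x_k\|/\sqrt s$. Sorting then increases the sum of these entries by at least $(\xi_{k+1})_+-\|x_k\|/\sqrt s$, and it never decreases this sum. Since $\Pr[J_k>s]\ge\frac12$ and $\mathbb E\xi_+=\frac12\mathbb E|\xi|$,

$$\mathbb E[Y_{k+1}-Y_k]\ge\frac{\mathbb E|\xi|}8-\frac{\mathbb E\|x_k\|}{\sqrt s}.$$

The sequence $Y_k$ is bounded, so the time averages of $\mathbb E\|x_k\|$ have lower limit at least $\sqrt s\,\mathbb E|\xi|/8$. Jensen's inequality and $\mathbb E\bar x_k^2\le\sigma^2/n$ finish the proof. ∎

For $W(u,v)=(uv)^a$ and large $n$, the hypothesis holds with $s=\lfloor cs_*\rfloor$ for a small enough constant $c$. Sorting then produces a disagreement of order $n^{-1/(1+a)}$, and by Theorem 3 no rule exceeds this by more than a constant factor.

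## V. Conclusions and future work

For consensus with replacements, we determined up to an absolute constant the best disagreement bound that is valid for all labeling rules. It depends on the resistance profile of the network and on the tails of the arrivals. For piecewise Lipschitz graphons with a nonvanishing gap, the spectral bound of [1] is asymptotically optimal precisely when the normalized gap tends to the minimum degree. When the gap vanishes, that bound can be off by a power of $n$.

We did not treat separate arrivals and departures, where the profile varies with the number of agents. We also did not determine whether the time-averaged disagreement reaches the order of $V^\star$ on every graphon. Rules that observe the sampled graph before placing the agents are another natural extension.
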